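# Tight Dimension Bounds for Relaxed Triplet and Ordinal Embeddings

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $X$ be a metric space with $n$ points. A triplet embedding with relaxation $\alpha$ maps $X$ to $\mathbb R^d$ and retains every comparison "$x$ is closer to $y$ than to $z$" that holds by a factor of more than $\alpha$. An ordinal embedding must also retain such comparisons between disjoint pairs. For both notions, the worst-case relaxation in dimension $d=\Omega(\log n)$ was known to lie between $\Omega(\log n/(\log d+\log\log n))$ and $O(\log n)$. We close both gaps, and the two answers differ. For triplets, the optimal relaxation is $\Theta(\log n/\log(d/\log n))$. In particular, for each fixed $c>0$, constant relaxation is possible in dimension $n^c$. For ordinal embeddings, the optimal relaxation stays at $\Theta(\log n)$ up to dimension $n-n^{3/4}$, although dimension $n-1$ needs no relaxation at all.

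## 1. Introduction

Contrastive learning and non-metric multidimensional scaling build vector representations from comparisons of distances. The data are $n$ items with an underlying metric $\delta$, and the goal is a map $f$ into $\mathbb R^d$ whose Euclidean distances are ordered in the same way. Retaining every comparison can require $\Omega(n)$ dimensions [Bilu and Linial 2005; Chatziafratis and Indyk 2024]. Alon et al. [2008] therefore proposed to retain only the comparisons that are not close:

$$
\alpha\,\delta(x,y)<\delta(x',z)\quad\Longrightarrow\quad \|f(x)-f(y)\|<\|f(x')-f(z)\|. \tag{1}
$$

The parameter $\alpha\ge1$ is called the *relaxation*. In contrastive learning, the two pairs share an anchor, and the requirement becomes

$$
\alpha\,\delta(x,y)<\delta(x,z)\quad\Longrightarrow\quad \|f(x)-f(y)\|<\|f(x)-f(z)\|. \tag{2}
$$

We ask how much relaxation is saved by additional dimensions. Under (2), there is a smooth tradeoff. Under (1), the saving is at most a constant factor until the dimension is $n-o(n)$.

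### 1.1 Notation and Embedding Basics

Throughout, $(X,\delta)$ is a metric space with $n$ points. We write $B(x,r)$ for the closed ball of radius $r$ around $x$, and $N_x(r)=|B(x,r)|$. The Euclidean and spectral norms are denoted by $\|\cdot\|$, the Frobenius norm by $\|\cdot\|_F$, and the all-ones vector by $\mathbf 1$. For symmetric matrices, $\mathbf A\preceq\mathbf A'$ means that $\mathbf A'-\mathbf A$ is positive semidefinite.

A map $f:X\to\mathbb R^d$ has *ordinal relaxation* $\alpha$ if (1) holds for all $x,y,x',z$. It has *triplet relaxation* $\alpha$ if (2) holds for all $x,y,z$. The case $x=y$ says that $f$ is injective. This is no restriction, since the other strict inequalities survive a small perturbation of $f$.

### 1.2 Dimension and Relaxation

For each metric space, take the infimum of the ordinal relaxations of its maps into $\mathbb R^d$. Let $\alpha_{\rm ord}(n,d)$ be the supremum of this quantity over $n$-point spaces, and define $\alpha_{\rm tri}(n,d)$ in the same way. When $d$ is at least a suitable multiple of $\log n$, the known bounds are

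$$
\frac{\log n}{\log d+\log\log n+O(1)}-1\ \le\ \alpha_{\rm tri}(n,d)\ \le\ \alpha_{\rm ord}(n,d)\ \le\ O(\log n). \tag{3}
$$

The two sides differ by a factor of order $\log\log n$ in logarithmic dimension, and of order $\log n$ in polynomial dimension.

### 1.3 Our Contribution

We determine both quantities up to absolute constant factors.

**Theorem 1.** *There is an absolute constant $C$ such that the following hold for all sufficiently large $n$.*

*(i) If $C\ln n\le d\le n$, then*
$$\alpha_{\rm tri}(n,d)=\Theta\!\left(\frac{\ln n}{\ln(d/\ln n)}\right).$$
*More explicitly, for every $\alpha\ge256$, every $n$-point metric space has an embedding with triplet relaxation $\alpha$ in dimension $\lceil 324\,n^{1024/\alpha}\ln n\rceil$.*

*(ii) If $C\ln n\le d\le n-n^{3/4}$, then*
$$\alpha_{\rm ord}(n,d)=\Theta(\ln n).$$

For example, in dimension $n^{0.01}$, triplets need only constant relaxation. General comparisons need logarithmic relaxation even in dimension $0.99n$.

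Both parts turn on the relative margin by which the embedded comparisons hold. For (i), we construct a Euclidean embedding in which every required triplet holds with margin $n^{-O(1/\alpha)}$, however many distance scales $X$ has. A random projection then reduces the dimension and preserves these triplets. For (ii), we construct a space in which comparisons between disjoint pairs force the margin to shrink from one scale to the next. At the end, almost all the points must form a nearly regular simplex, and this needs almost full dimension.

### 1.4 Prior work

The closest results are those in (3). Alon et al. [2008] introduced relaxation and proved the lower bound for ordinal embeddings. Chatziafratis and Indyk [2024] asked for the corresponding tradeoff for triplets, and proved the same lower bound for them. Both arguments compare the number of subgraphs of a high-girth graph with the number of sign patterns of a family of polynomials, so they give only a constant when $d=n^{\Omega(1)}$. Our lower bounds are geometric. Theorem 1 shows that the counting bound has the right order for triplets when $d\ge(\log n)^{1+c}$ for a fixed $c>0$. It is not tight for triplets when $d=\Theta(\log n)$, or for ordinal embeddings anywhere in the range of (ii).

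The upper bound in (3) combines the embedding of Bourgain [1985] with the lemma of Johnson and Lindenstrauss [1984]. It bounds distortion, which is $\Omega(\log n)$ for expanders in every dimension [Linial et al. 1995]. To our knowledge, no triplet relaxation $o(\log n)$ was known for general metrics in Euclidean dimension $n^{1-\Omega(1)}$. In $\ell_\infty$, Matoušek [1996] obtains distortion $2q-1$ in dimension $O(qn^{1/q}\log n)$. Part (i) gives a Euclidean counterpart for triplets, and part (ii) rules one out for general comparisons.

Other work concerns exact comparisons or a single scale. Bilu and Linial [2005] study exact ordinal embeddings, for which $n-1$ dimensions suffice, and relate the dimension of a graph representation to its second eigenvalue. Avdiukhin et al. [2024] show that $\Theta(\sqrt m)$ Euclidean dimensions are necessary and sufficient for $m$ consistent triplets. Snoeck et al. [2025] study the dimension needed to separate neighbors from non-neighbors in a graph.

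We use several known techniques. Projecting randomly after establishing a margin is standard in learning theory [Arriaga and Vempala 2006]. Our random partitions are those of Calinescu et al. [2005], and estimate (6) below follows Mendel and Naor [2007]. Using ball sizes to combine scales goes back to Krauthgamer et al. [2005]. The comparison of edges with random pairs in an expander is from Linial et al. [1995]. The new ingredients are the stopping rule of Section 3 and the product and multiscale constructions of Section 4.

## 2. Random Projections, Expanders and Packings

We use random projections in the following form.

**Lemma 2** [Johnson and Lindenstrauss 1984; Dasgupta and Gupta 2003]. *Let $0<\epsilon\le1/6$ and $d\ge9\epsilon^{-2}\ln n$. For any $n$ points in a Euclidean space, there is a linear map into $\mathbb R^d$ that multiplies each squared distance by a factor in $[1-\epsilon,1+\epsilon]$.*

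Both lower bounds are built from powers of expanders.

**Lemma 3.** *There is an absolute integer constant $\kappa\ge1$ with the following property. For all integers $m,q\ge1$, there are an integer-valued metric $\rho$ on $[m]$ and a symmetric stochastic $m\times m$ matrix $\mathbf P$ such that:*

1. *$\mathbf P_{xy}>0$ implies $\rho(x,y)\le1$;*
2. *$\|\mathbf Pv\|\le2^{-q}\|v\|$ for all $v\perp\mathbf 1$;*
3. *every ball of radius $r\ge0$ has at most $2^{\kappa qr}$ points.*

*Proof.* For some constant $\Delta$ and every $m$, there is a symmetric stochastic matrix with at most $\Delta$ nonzero entries per row and norm at most $1/2$ on $\mathbf 1^\perp$. For large $m$, take the walk matrix of a 16-regular multigraph whose nontrivial adjacency eigenvalues are at most $2\sqrt{15}+0.1<8$ in absolute value [Friedman 2008]. For bounded $m$, take $\mathbf 1\mathbf 1^T/m$.

Let $\mathbf P$ be the $q$-th power of this matrix. Its support graph is connected by property 2. Let $\rho$ be the shortest-path metric of that graph. A ball of radius $r$ has at most $(1+\Delta^q)^r\le(2\Delta)^{qr}$ points. ∎

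The next two lemmas are standard ways to bound dimension from below. The first is a weak form of the bound of Rankin [1955]. The second is a rank argument of the kind used by Alon [2003].

**Lemma 4.** *Let $0<\mu\le1/4$. A family of unit vectors in $\mathbb R^d$ with pairwise inner products at most $\mu$ has at most $14e^{8\mu d}/\mu$ members.*

*Proof.* Let $g$ be a standard Gaussian vector, and let $K$ count the members $u$ with $\langle g,u\rangle\ge\sqrt{2\mu}\,\|g\|$. Their sum has squared norm at least $2\mu K^2$ and at most $K+\mu K^2$. Hence $K\le1/\mu$.

Fix a member $u$, and put $g_1=\langle g,u\rangle$ and $Q=\|g\|^2-g_1^2$. The events $Q\le2d$ and $g_1\ge\sqrt{8\mu d}$ are independent. The first has probability at least $1/2$. The second has probability at least $e^{-8\mu d}/7$, because
$$\Pr[g_1\ge b]\ge e^{-(b+1)^2/2}/\sqrt{2\pi}\ge e^{-b^2}/7\qquad(b\ge0).$$
Together they imply $2\mu\|g\|^2\le g_1^2/2+4\mu d\le g_1^2$. So each member is counted with probability at least $e^{-8\mu d}/14$. Taking expectations in $K\le1/\mu$ proves the lemma. ∎

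**Lemma 5.** *If $w$ points in $\mathbb R^d$ have all their pairwise squared distances in $[1,1+\eta]$, then $d\ge w-1-w^2\eta^2$.*

*Proof.* The matrix of squared distances is $\mathbf 1\mathbf 1^T-\mathbf I+\mathbf E$, where the entries of $\mathbf E$ lie in $[0,\eta]$. Put $\mathbf H=\mathbf I-\mathbf 1\mathbf 1^T/w$. The Gram matrix of the centered points is $(\mathbf H-\mathbf{HEH})/2$, and it has rank at most $d$. Therefore $\mathbf{HEH}$ is the identity on a subspace of $\mathbf 1^\perp$ of dimension at least $w-1-d$. It follows that $w-1-d\le\|\mathbf{HEH}\|_F^2\le\|\mathbf E\|_F^2\le w^2\eta^2$. ∎

## 3. Triplets are preserved in Low Dimension

Fix $\beta\in(0,1]$. We give each point of $X$ a random label. The squared distance between two points will be the probability that their labels differ.

Let $R_j=16^j$. The *levels* $j$ range over a finite interval of integers. We choose this interval to contain, for every pair $x\ne z$, the largest integer $i$ with $8R_i<\delta(x,z)$. Define

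$$
\theta_j(x)=\frac1{2R_j}\int_{R_j}^{2R_j}\big(N_x(r)\,N_x(r+4R_j)\big)^{-\beta}\,dr\ \in\ (0,\tfrac12]. \tag{4}
$$

At each level $j$, draw a uniform radius $r_j\in[3R_j,4R_j]$, a uniform ordering of $X$, and a uniform number $U_j\in[0,1]$. All these choices are independent. The *center* $c_j(x)$ is the first point of $B(x,r_j)$ in the ordering. The point $x$ *stops* at level $j$ if $U_j\le\theta_j(x)$.

The label $L(x)$ is $(j,c_j(x))$, where $j$ is the largest level at which $x$ stops. A point that never stops receives a label of its own. Set

$$D(x,y)=\Pr[L(x)\ne L(y)].$$

Two points *agree* at level $j$ if both stop there and have the same center. They *split* at level $j$ if at least one stops there and they do not agree. Both events depend only on the random choices at level $j$.

**Lemma 6.** *If $t=\delta(x,y)\le\beta R_j/2$, then*

$$
\Pr[x,y\text{ agree at }j]\ge\tfrac12N_x(8R_j)^{-2\beta},\qquad
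\Pr[x,y\text{ split at }j]\le\frac{t}{\beta R_j}\,N_x(R_j/2)^{-2\beta}.
$$

*Proof.* Drop the index $j$, and put
$$n_0=N_x(R/2),\quad n_1=N_x(5R/2),\quad n_2=N_x(9R/2),\quad n_3=N_x(8R),\quad g=\ln(n_2/n_1).$$
We have $t\le R/2$ and $B(x,r-t)\subseteq B(y,r)\subseteq B(x,r+t)$. So, for $v\in\{x,y\}$ and $r\in[R,2R]$,
$$n_0\le N_v(r)\le n_1,\qquad n_2\le N_v(r+4R)\le n_3.$$
Consequently,

$$
n_3^{-2\beta}e^{\beta g}\le(n_1n_3)^{-\beta}\le2\theta(v)\le(n_0n_2)^{-\beta}\le n_0^{-2\beta}e^{-\beta g}. \tag{5}
$$

Given the random radius $r$, the two centers coincide whenever the first point of $B(x,r+t)$ lies in $B(x,r-t)$. This has probability $N_x(r-t)/N_x(r+t)$. Moreover,
$$
\int_{3R}^{4R}\ln\frac{N_x(r+t)}{N_x(r-t)}\,dr
=\int_{4R-t}^{4R+t}\ln N_x(r)\,dr-\int_{3R-t}^{3R+t}\ln N_x(r)\,dr\le2tg.
$$
Jensen's inequality gives

$$
\Pr[c(x)=c(y)]\ge e^{-2tg/R}\ge e^{-\beta g}. \tag{6}
$$

The probability of agreement is $\min\{\theta(x),\theta(y)\}\Pr[c(x)=c(y)]$. The first claim now follows from (5) and (6).

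For the second claim, let $h(r)=(N_x(r)N_x(r+4R))^{-\beta}$, which is nonincreasing. Both $\theta(x)$ and $\theta(y)$ lie between $\frac1{2R}\int_R^{2R}h(r+t)\,dr$ and $\frac1{2R}\int_R^{2R}h(r-t)\,dr$. Hence
$$
|\theta(x)-\theta(y)|\le\frac1{2R}\int_{R-t}^{R+t}h(r)\,dr\le\frac tR(n_0n_2)^{-\beta}\le\frac tR\,n_0^{-2\beta}e^{-\beta g}.
$$
By (6), the centers differ with probability at most $2tg/R$. The probability of a split is therefore
$$
|\theta(x)-\theta(y)|+\min\{\theta(x),\theta(y)\}\Pr[c(x)\ne c(y)]
\le\frac tR\,n_0^{-2\beta}e^{-\beta g}(1+g).
$$
Finally, $1+g\le(1+\beta g)/\beta\le e^{\beta g}/\beta$. ∎

Since $8R_j=R_{j+1}/2$, the ball that controls agreement at one level also controls splitting at the next. This is what lets us combine arbitrarily many levels.

**Theorem 7.** *For every $\beta\in(0,1]$, there is an injective map $F:X\to\mathbb R^n$ such that, whenever $(256/\beta)\,\delta(x,y)<\delta(x,z)$,*

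$$
\|F(x)-F(y)\|^2\le\Big(1-\tfrac13n^{-2\beta}\Big)\|F(x)-F(z)\|^2.
$$

*Proof.* Assign orthonormal vectors $e_\ell$ to the possible labels $\ell$. Map $x$ to $e_{L(x)}/\sqrt2$, viewed as an element of the Hilbert space of square-integrable random vectors. The squared distances are then exactly $D$. The images span at most $n$ dimensions, which defines $F$. Every point has positive probability of never stopping, so $F$ is injective.

Fix $x,y,z$ as in the statement. Let $i$ be the largest integer with $8R_i<\delta(x,z)$. Then $\delta(x,z)\le128R_i$, and so $\delta(x,y)\le\beta R_i/2$. Let
$$T=\prod_{j>i}(1-\theta_j(x))$$
be the probability that $x$ does not stop above level $i$. Two points with a common center at a level $j\le i$ are within distance $8R_i$. Thus

$$
D(x,z)\ge T. \tag{7}
$$

Put $M=N_x(8R_i)^{-2\beta}\ge n^{-2\beta}$. By Lemma 6, $x$ and $y$ agree at level $i$ with probability at least $M/2$. They split at a level $j>i$ with probability at most $16^{i-j}M/2$.

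If $L(x)\ne L(y)$, then one of the following occurs:

* For some $j>i$, neither point stops above level $j$, and they split at $j$.
* Neither point stops above level $i$, and they do not agree at $i$.

Because every stopping probability is at most $1/2$, the probability that $x$ does not stop above a level $j>i$ is at most $2^{j-i}T$. Independence of the levels gives

$$
D(x,y)\le\sum_{j>i}2^{j-i}T\cdot16^{i-j}\frac M2+T\Big(1-\frac M2\Big)\le T\Big(1-\frac{3M}7\Big).
$$

Together with (7), this proves the theorem. ∎

The next theorem supplies the matching lower bound. Its proof extracts a large family of well-separated directions from any triplet embedding of an expander.

**Theorem 8.** *Let $n$ be sufficiently large, let $\ln n\le d\le n^{1/8}$, and put $q=\lceil\log_2(64d/\ln n)\rceil$. Then*
$$\alpha_{\rm tri}(n,d)\ge\frac{\log_2n}{4\kappa q}.$$

*Proof.* Take $\rho$ and $\mathbf P$ from Lemma 3 with $m=n$. Put $\lambda=2^{-q}$ and $\mu=2\lambda\le1/32$. Let $f:[n]\to\mathbb R^d$ have triplet relaxation $\alpha$ for $\rho$.

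Translate $f$ so that the origin minimizes $c\mapsto\sum_x\|f(x)-c\|$. By first-order optimality, there are vectors $u_x$ of norm at most one that sum to zero, with $u_x=f(x)/\|f(x)\|$ whenever $f(x)\ne0$. At most one point has $f(x)=0$.

Draw $x$ uniformly, and draw $y$ from row $x$ of $\mathbf P$. Then $y$ is also uniform. Property 2 of Lemma 3, applied to each coordinate, gives $\mathbb E\langle u_x,u_y\rangle\le\lambda$. These inner products are at least $-1$, so
$$\Pr[\langle u_x,u_y\rangle\le\mu]\ge\frac{\lambda}{1+2\lambda}\ge\frac\lambda2.$$

Call $x$ *good* if some $y$ satisfies
$$\rho(x,y)=1,\qquad 0<\|f(x)\|\le\|f(y)\|,\qquad\langle u_x,u_y\rangle\le\mu.$$
The random pair has a good endpoint with probability at least $\lambda/2-2/n\ge\lambda/4$. Hence at least $\lambda n/8$ points are good. For a good $x$ and its partner $y$,

$$
\|f(x)-f(y)\|^2\ge2(1-\mu)\|f(x)\|\,\|f(y)\|\ge2(1-\mu)\|f(x)\|^2. \tag{8}
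$$

By property 3, we can greedily select at least $\lambda n2^{-\kappa q\alpha}/8$ good points whose pairwise distances exceed $\alpha$. Let $x,z$ be two of them, with $a=\|f(x)\|\ge b=\|f(z)\|$. Conditions (2) and (8) give
$$a^2+b^2-2ab\langle u_x,u_z\rangle>2(1-\mu)a^2.$$
Therefore $2\langle u_x,u_z\rangle<b/a-(1-2\mu)a/b\le2\mu$. Lemma 4 applies to the selected directions and yields
$$2^{\kappa q\alpha}\ge\lambda^2n\,e^{-16\lambda d}/56.$$
Our choice of $q$ ensures that $16\lambda d\le\frac14\ln n$ and $\lambda\ge n^{-1/8}/128$. For large $n$, the right-hand side is thus at least $n^{1/4}$. ∎

## 4. Ordinal Embeddings need Almost Full Dimension

We first construct a metric space with two distributions on pairs, called *near* and *far*. Far pairs are typically much longer than near pairs. In every Euclidean image, however, their mean squared length is no larger. A single bounded-degree expander gives such an inequality only up to a constant factor. We will iterate the inequality, so we need the factor to be one, and we need the two ends of a far pair to be almost always distinct.

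**Lemma 9.** *For all integers $J\ge1$ and $s\ge2$, there are a set $V$ with $|V|\le s\,2^{4\kappa2^J}$, an integer-valued metric $\rho$ on $V$, and two distributions on $V\times V$ with the following properties.*

1. *Every near pair has $\rho(x,y)\le1$.*
2. *A far pair has $x=y$ with probability at most $1/s$.*
3. *Put $\ell=\min\{J,\lfloor\log_2\rho(x,y)\rfloor\}$ if $x\ne y$, and $\ell=0$ otherwise. Then $\mathbb E_{\rm far}\,\ell\ge J-3$.*
4. *Every map $f$ from $V$ to a Euclidean space satisfies*
$$\mathbb E_{\rm far}\|f(x)-f(y)\|^2\le\mathbb E_{\rm near}\|f(x)-f(y)\|^2.$$

*Proof.* For $j=1,\dots,J$, take $\rho_j$ and $\mathbf P_j$ from Lemma 3 with $q=j$ and $m=m_j=2^{2\kappa j2^{J-j}}$. Let $\rho_{J+1}$ be the metric on $[s]$ in which all distinct points are at distance one. Define
$$V=[m_1]\times\dots\times[m_J]\times[s],\qquad\rho(x,y)=\max_j\rho_j(x_j,y_j).$$
The bound on $|V|$ follows from $\sum_{j\ge1}j2^{-j}=2$.

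Let $\mathbf\Pi_j$ be the averaging matrix on the $j$-th factor. Put
$$
\mathbf A=\mathbf P_1\otimes\dots\otimes\mathbf P_J\otimes\mathbf\Pi_{J+1},\qquad
\mathbf Q_j=\mathbf I\otimes\dots\otimes\mathbf I\otimes\mathbf\Pi_j\otimes\dots\otimes\mathbf\Pi_{J+1}.
$$
In both distributions, $x$ is uniform on $V$. For a near pair, draw $y$ from row $x$ of $\mathbf A$. For a far pair, first draw an index $\tau$ with $\Pr[\tau=j]=2^{-j}$ for $j\le J$ and $\Pr[\tau=J+1]=2^{-J}$. Then obtain $y$ from $x$ by resampling coordinates $\tau,\dots,J+1$ uniformly. The transition matrix of a far pair is
$$\mathbf A'=\sum_{j=1}^J2^{-j}\mathbf Q_j+2^{-J}\mathbf Q_{J+1}.$$

Property 1 follows from Lemma 3. Property 2 holds because the last coordinate is always resampled.

For property 3, condition on $\tau=j\le J$. Then
$$\Pr[\rho_j(x_j,y_j)\le2^{J-j}]\le2^{\kappa j2^{J-j}}/m_j\le2^{-J},$$
where we used $j2^{J-j}\ge J$. Outside this event, $J-\ell\le\tau$. That inequality also holds when $\tau=J+1$. Hence $\mathbb E_{\rm far}[J-\ell]\le\mathbb E\tau+J2^{-J}\le3$.

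For property 4, consider the matrices
$$\mathbf Q_1,\qquad\mathbf Q_{j+1}-\mathbf Q_j\ \ (1\le j\le J),\qquad\mathbf I-\mathbf Q_{J+1}.$$
They are mutually orthogonal projections that sum to $\mathbf I$ and commute with $\mathbf A$. The matrix $\mathbf A$ is the identity on the range of the first and vanishes on the range of the last. On the range of $\mathbf Q_{j+1}-\mathbf Q_j$, its norm is at most $\|\mathbf P_j(\mathbf I-\mathbf\Pi_j)\|\le2^{-j}$. Therefore
$$\mathbf A\preceq\mathbf Q_1+\sum_{j=1}^J2^{-j}(\mathbf Q_{j+1}-\mathbf Q_j)=\mathbf A'.$$
For real-valued $f$, the far and near expectations are $\frac2{|V|}f^T(\mathbf I-\mathbf A')f$ and $\frac2{|V|}f^T(\mathbf I-\mathbf A)f$, respectively. Summing over coordinates proves property 4. ∎

We now place a copy of this space at each of many scales. Condition (1) links the copies even though they have no points in common.

**Theorem 10.** *For every sufficiently large $n$, there is an $n$-point metric space with the following property. If it has a map into $\mathbb R^d$ with ordinal relaxation $\alpha\le(\log_2n)/(3072\kappa)$, then $d>n-n^{3/4}$.*

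*Proof.* Let $J$ be the largest integer with $4\kappa2^J\le\frac1{24}\log_2n$. For large $n$, we have $J\ge5$. Put
$$a=J-4,\qquad s=\lceil n^{2/3}\rceil,\qquad k=\lceil2J^2\ln s\rceil.$$
The maximality of $J$ gives $2^a>(\log_2n)/(3072\kappa)\ge\alpha$. The space $(V,\rho)$ of Lemma 9 has at most $2n^{17/24}$ points.

Let $X$ be the disjoint union of the following pieces:

* for each integer $t$ with $|t|\le kJ$, a copy $V_t$ of $V$ with metric $2^t\rho$;
* a set $W$ of $w=n-(2kJ+1)|V|$ points, with all pairwise distances equal to $2^a$.

Points in different pieces are at one common distance, chosen larger than the diameter of every piece. This defines a metric $\delta$. Since $k$ and $J$ are at most polylogarithmic in $n$, we have $n-w=o(n^{3/4})$.

Let $f:X\to\mathbb R^d$ have ordinal relaxation $\alpha$. For integers $t$, define
$$\omega(t)=\max\{\|f(x)-f(y)\|^2:\ x,y\in X,\ \delta(x,y)\le2^t\}.$$
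This function is nonnegative and nondecreasing. Since $\alpha<2^a$, condition (1) gives

$$
\delta(x,y)\ge2^{t+a}\quad\Longrightarrow\quad\|f(x)-f(y)\|^2>\omega(t). \tag{9}
$$

Draw a far pair $(x,y)$ in $V_t$, and let $Z=\ell-a$, where $\ell$ is computed from the unscaled metric $\rho$. The law of $Z$ does not depend on $t$. It is supported on $[-a,4]$, an interval of length $J$, and $\mathbb EZ\ge1$ by property 3 of Lemma 9.

If $x\ne y$, then $\delta(x,y)\ge2^{t+\ell}$, so (9) gives $\omega(t+Z)\le\|f(x)-f(y)\|^2$. If $x=y$, then $\omega(t+Z)=\omega(t-a)\le\omega(t)$. Properties 2, 4 and 1 now give, for all $|t|\le kJ$,

$$
\begin{aligned}
\mathbb E\,\omega(t+Z)&\le\mathbb E_{\rm far}\|f(x)-f(y)\|^2+\omega(t)/s\\
&\le\mathbb E_{\rm near}\|f(x)-f(y)\|^2+\omega(t)/s\ \le\ (1+1/s)\,\omega(t).
\end{aligned} \tag{10}
$$

Let $S_i$ be the sum of the first $i$ terms of a sequence of independent copies of $Z$. Since $|S_i|\le iJ$, we may apply (10) $k$ times to obtain
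$$\mathbb E\,\omega(S_k)\le(1+1/s)^k\,\omega(0).$$
On the other hand, Hoeffding's inequality gives
$$\Pr[S_k\le k/2]\le e^{-k/(2J^2)}\le1/s.$$
As $k/2\ge a$, it follows that $\mathbb E\,\omega(S_k)\ge(1-1/s)\,\omega(a)$. For large $n$, we conclude that

$$
\omega(a)\le(1+\eta)\,\omega(0),\qquad\eta=3k/s. \tag{11}
$$

By (9), the definition of $\omega$, and (11), all distinct $x,y\in W$ satisfy
$$\omega(0)<\|f(x)-f(y)\|^2\le\omega(a)\le(1+\eta)\,\omega(0).$$
In particular, $\omega(0)>0$. Rescale $f$ and apply Lemma 5 to $f(W)$. This gives
$$n-d\le(n-w)+1+w^2\eta^2\le(n-w)+1+9k^2n^{2/3}=o(n^{3/4}).$$
Hence $d>n-n^{3/4}$ for large $n$. ∎

It remains to combine these results with a random projection.

*Proof (of Theorem 1).* Given $\alpha\ge256$, apply Theorem 7 with $\beta=256/\alpha$. Then apply Lemma 2 to $F(X)$ with $\epsilon=n^{-2\beta}/6$. This is possible in every dimension $d\ge324\,n^{4\beta}\ln n$. The resulting map $f$ is injective, and whenever $\alpha\delta(x,y)<\delta(x,z)$,
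$$\frac{\|f(x)-f(y)\|^2}{\|f(x)-f(z)\|^2}\le\frac{(1+\epsilon)(1-2\epsilon)}{1-\epsilon}<1.$$
This proves the explicit claim in (i).

Take $C=324^2$. For $C\ln n\le d\le n$, solving for $\alpha$ gives
$$\alpha_{\rm tri}(n,d)\le\frac{1024\ln n}{\ln(d/(324\ln n))}\le\frac{2048\ln n}{\ln(d/\ln n)}.$$
Theorem 8 gives the matching lower bound when $d\le n^{1/8}$. For larger $d$, the claimed order is constant, and the lower bound follows from $\alpha\ge1$.

The lower bound in (ii) is Theorem 10. For the upper bound, Bourgain [1985] shows that every $n$-point metric space embeds in a Euclidean space with distortion $O(\log n)$. Lemma 2 with $\epsilon=1/6$ reduces the dimension to $d$ at the cost of a constant factor in the distortion. A map with distortion $\alpha$ satisfies (1). ∎

## 5. Conclusions and open problems

We have determined the worst-case relaxation of triplet and ordinal embeddings in Euclidean space, up to constant factors, from logarithmic to almost full dimension. The type of comparison decides whether additional dimensions help. With a common anchor, relaxation $\alpha$ is achievable in dimension $O(n^{O(1/\alpha)}\log n)$. Without one, any relaxation $o(\log n)$ can require dimension $n-o(n)$.

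Three questions remain. We have not optimized the exponent $1024/\alpha$, and it would be useful to know the smallest constant triplet relaxation that is possible in dimension $n^{1-\Omega(1)}$. Theorem 1 does not describe how $\alpha_{\rm ord}(n,d)$ falls from $\Theta(\log n)$ to $1$ over the last $n^{3/4}$ dimensions. Finally, ordinal embeddings admit a tradeoff between dimension and relaxation in $\ell_\infty$ but not in $\ell_2$, and we do not know which behavior occurs in $\ell_p$ for $2<p<\infty$.
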